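# Topological Rays and the Compactness Hypotheses for Composite Minimization in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan introduced an algorithm for minimizing a sum of two convex functions on a Hadamard space $X$ while finding a common fixed point of two Lipschitz quasi-pseudo-contractive mappings. It Δ-converges when a common solution exists and the mappings are demiclosed. We study how far this theorem can be improved, assuming that the sum is lower semicontinuous. The obstructions are rays, that is, proper continuous paths $[0,\infty)\to X$. The convergence is always strong if and only if $X$ has no Δ-convergent ray. Demiclosedness can be omitted on $X\times\mathbb R$ if and only if $X$ has no bounded ray. This holds exactly when every continuous self-map of a nonempty bounded closed convex subset of $X$ has a fixed point. An example shows that the factor $\mathbb R$ is needed. Our counterexamples are quasi-nonexpansive, have Lipschitz constant arbitrarily close to 1, and do not depend on the step sizes.

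**Keywords**

Hadamard Spaces, Composite Minimization, Demiclosedness, Strong Convergence, Topological Rays, Fixed Point Property

## 1. Introduction

Let $(X,d)$ be a metric space in which any two points $x,y$ are joined by a geodesic segment $[x,y]$. Write $(1-t)x\oplus ty$ for the point of this segment at distance $t\,d(x,y)$ from $x$. We call $X$ a *Hadamard space* if it is complete and

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y)\tag{1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. It is *proper* if its closed balls are compact. Hilbert spaces, complete $\mathbb R$-trees and finite-dimensional CAT(0) cube complexes are Hadamard spaces, and they need not be proper. Closed convex subsets and $\ell^2$-products of two Hadamard spaces are again Hadamard spaces [2] [3]. We therefore take the constraint set to be the whole space.

Let $f,g:X\to(-\infty,+\infty]$ be convex and let $T_1,T_2:X\to X$. We consider the problem of finding a point of

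$$\Gamma=\operatorname{argmin}(f+g)\cap Fix(T_1)\cap Fix(T_2).$$

Bačák [4] proved Δ-convergence of the proximal point algorithm in Hadamard spaces. Cholamjiak, Abdou and Cho [5] combined that algorithm with nonexpansive mappings. In 2020, Wan [1] used the two-step operator of Ishikawa [6] to treat a much larger class of mappings.

A mapping $T$ with $Fix(T)\neq\varnothing$ is called

(i) *quasi-nonexpansive*, if $d(Tx,p)\le d(x,p)$ for all $x\in X$ and $p\in Fix(T)$;

(ii) *quasi-pseudo-contractive*, if $d^2(Tx,p)\le d^2(x,p)+d^2(x,Tx)$ for all such $x$ and $p$;

(iii) *demiclosed*, if $Tx=x$ whenever $\{x_n\}$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$.

Put

$$J_rx=\operatorname*{argmin}_{y}\Big\{f(y)+g(y)+\frac1{2r}d^2(x,y)\Big\},\qquad K_i=(1-\xi_i)I\oplus\xi_iT_i\big((1-\eta_i)I\oplus\eta_iT_i\big).$$

The algorithm of [1] is

$$\begin{cases}u_n=J_rx_n,\\ y_n=(1-\beta_n)x_n\oplus\beta_nK_1u_n,\\ x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nK_2y_n.\end{cases}\tag{2}$$

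We call its data *admissible* if $f+g$ is proper and lower semicontinuous, $T_1$ and $T_2$ are quasi-pseudo-contractive and $L$-Lipschitz for some $L\ge1$, $\Gamma\ne\varnothing$, and

$$r>0,\qquad 0<\xi_i<\eta_i<\frac1{1+\sqrt{1+L^2}},\qquad 0<a\le\alpha_n,\beta_n<b<1.\tag{3}$$

The starting point is arbitrary. Lower semicontinuity takes the place of a condition called (A₄) in [1], and implies it (see Section 5).

By [1, Theorem 1], if the data are admissible and $T_1,T_2$ are demiclosed, then $\{x_n\}$ Δ-converges to a point of $\Gamma$. Theorems 2 and 3 of [1] give strong convergence when, in addition, $J_r$ is demicompact or satisfies an error bound. We ask in which spaces these hypotheses are needed.

**Definition 1.** The space $X$ has *property* (D) if $\{x_n\}$ Δ-converges to a point of $\Gamma$ for all admissible data on $X$, demiclosed or not. It has *property* (S) if $\{x_n\}$ converges strongly for all admissible data with $T_1,T_2$ demiclosed.

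**Definition 2.** A *ray* is a continuous map $\gamma:[0,\infty)\to X$ such that no sequence $\{\gamma(t_n)\}$ with $t_n\to\infty$ converges strongly. A bounded path $\gamma$ *Δ-converges* to $p$ if every such sequence Δ-converges to $p$.

A ray need not be geodesic, and it may be bounded. We prove the following.

- $X\times\mathbb R$ has (D) if and only if $X$ has no bounded ray. This is also equivalent to the fixed point property for continuous self-maps of all nonempty bounded closed convex subsets of $X$ (Theorem 1).
- If $X$ has (D), then the convergence is strong for all admissible data (Theorem 2). Property (D) can hold on $X$ and fail on $X\times\mathbb R$ (Example 1).
- $X$ has (S) if and only if it has no Δ-convergent ray (Theorem 3). For a finite-dimensional CAT(0) cube complex, this means that no vertex link contains an infinite simple path (Theorem 4).

For (D) on an arbitrary $X$ we obtain a necessary geometric condition and a sufficient one, but not a geometric characterization.

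In Hilbert space, the failure of strong convergence for related methods is classical, by the examples of Genel and Lindenstrauss [7], Güler [8] and Hundal [9]. We borrow from them the idea of moving slowly along a sphere, with a loss of radius that is quadratic in the step. Here it has to be carried out in an arbitrary given space, with no linear structure. Bauschke, Chen and Wang [10] avoid demiclosedness in Hilbert space by changing the algorithm. In Hadamard spaces it is usually assumed, sometimes in a weakened form [11] [12].

The use of rays in fixed point theory goes back to Klee [13], who showed that noncompact convex subsets of normed spaces lack the fixed point property. López-Acedo and Piątek [14] extended this to certain geodesic spaces with a lower curvature bound. In the other direction, bounded complete $\mathbb R$-trees have the fixed point property (see Kirk [15]), and Okhezin [16] related this property for noncompact polyhedra to the absence of rays. To our knowledge, the sufficiency of this condition in arbitrary Hadamard spaces is new, as are the characterizations of convergence.

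## 2. Preliminaries and Lemmas

We use the following standard facts [2] [3]. The metric is jointly convex along geodesics. If $v$ is the point of a closed convex set $W$ nearest to $p$, then

$$d^2(x,v)\le d^2(x,p)-d^2(v,p),\qquad x\in W.\tag{4}$$

The resolvent $J_r$ is nonexpansive and its fixed points are the minimizers. For each minimizer $p$ it satisfies $d^2(J_rx,p)\le d^2(x,p)-d^2(x,J_rx)$.

A bounded sequence *Δ-converges* to $p$ if $p$ is the asymptotic center of each of its subsequences [17]. Every bounded sequence has a Δ-convergent subsequence. In Hilbert space, Δ-convergence is weak convergence. Closed balls are written $\overline B(p,\rho)$, and "cluster point" always refers to the metric topology.

**Lemma 1.** *A bounded sequence $\{x_n\}$ Δ-converges to $p$ if and only if*

$$\liminf_{n\to\infty}\big(d(x_n,z)-d(x_n,p)\big)\ge0\quad\text{for all }z\in X.\tag{5}$$

*The same holds with squared distances. Consequently:*

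(i) *Δ-convergence to $p$ is preserved if $x_n$ is moved by a distance tending to $0$, or is replaced by a point of $[p,x_n]$.*

(ii) *In a product, Δ-convergence is coordinatewise. In a closed convex subset containing the sequence and $p$, it has the same meaning as in $X$.*

(iii) *A path that Δ-converges to $p$ and stays outside a ball of positive radius about $p$ is a ray.*

*Proof.* Each of the three conditions fails exactly when, for some $z$ and along some subsequence, both distances converge and $\lim d(x_n,z)<\lim d(x_n,p)$.

If $x'\in[p,x]$, then $d(x',z)-d(x',p)\ge d(x,z)-d(x,p)$. This and (5) give (i). For products use squared distances, and for convex subsets replace $z$ by its projection. For (iii), taking $z$ in (5) to be a cluster point shows that $z=p$. □

**Lemma 2.** *For admissible data, $d(x_n,x_{n+1})\to0$ and $d(x_n,p)$ is nonincreasing for every $p\in\Gamma$. Either $\{x_n\}$ converges strongly to a point of $\Gamma$, or the polygonal path through $x_0,x_1,\dots$ is a bounded ray.*

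*Proof.* The estimates are those of [1]. By [1, Lemma 3], $K_i$ is quasi-nonexpansive and $Fix(K_i)=Fix(T_i)$. Two applications of (1) give

$$d^2(x_{n+1},p)\le d^2(x_n,p)-a^2(1-b)\big[d^2(x_n,u_n)+d^2(x_n,K_1u_n)+d^2(x_n,K_2y_n)\big].$$

Hence the distances from $x_n$ to $u_n$, $K_1u_n$, $y_n$, $K_2y_n$ and $x_{n+1}$ tend to $0$. Since $J_r,K_1,K_2$ are continuous, any cluster point lies in $\Gamma$. By monotonicity of the distances, it is then the limit. If there is no cluster point, the polygonal path is a ray, because its segments have lengths tending to $0$. □

**Lemma 3.** *Let $\gamma$ be a ray.*

(i) *If $e$ is a positive continuous function with $e(t)\to0$, there is a polygonal ray $\sigma$ with $d(\sigma(t),\gamma(t))<e(t)$ for all $t$.*

(ii) *If $\gamma$ is bounded, $X$ has a bounded closed subset homeomorphic to $[0,\infty)$.*

*Proof.* (i) Interpolate geodesically over a sufficiently fine locally finite partition of $[0,\infty)$.

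(ii) Let $\sigma_0,\sigma_1,\dots$ be the segments of a bounded polygonal ray. Each meets only finitely many others. Put $i_0=0$, and let $i_{k+1}$ be the largest index of a segment meeting $\sigma_{i_k}$. Then only consecutive members of $\{\sigma_{i_k}\}$ meet.

Choose $w_0\in\sigma_{i_0}\cap\sigma_{i_1}$, and let $w_k$ be the point of $\sigma_{i_k}\cap\sigma_{i_{k+1}}$ nearest to $w_{k-1}$. The polygonal path through $w_0,w_1,\dots$ is injective and proper, so it is a closed embedding. □

The next lemma provides all the mappings in our counterexamples to convergence.

**Lemma 4.** *Let $p\in X$ and $\rho>0$. Let $\gamma$ be a ray with $d(\gamma(t),p)>\rho$ for all $t$ and $d(\gamma(t),p)\to\rho$. For every $L>1$ there exist an $L$-Lipschitz quasi-nonexpansive mapping $T:X\to X$ with $Fix(T)=\{p\}$, and closed convex sets $\Omega_1,\Omega_2,\dots$, with the following properties.*

(i) *Each $\Omega_k$ has nonempty interior and misses $\overline B(p,\rho)$. There are $t_k\to\infty$ with $\sup_{x\in\Omega_k}d(x,\gamma(t_k))\to0$.*

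(ii) *Any point obtained from a point of $\Omega_k$ by geodesic convex combinations and at most $k$ applications of $T$ lies in $\Omega_k\cup\Omega_{k+1}$.*

(iii) *If $\gamma$ Δ-converges to $p$, then $T$ is demiclosed.*

*Proof.* Write $h=d(\cdot,p)$. By Lemma 3 (i) with $e=h\circ\gamma-\rho$, we may assume that $\gamma$ is polygonal. We ignore its degenerate segments.

**Step 1.** We construct a chain of balls. Let $l_j$, $j\ge0$, be the lengths of the segments. Choose $m_0\ge m_1\ge\dots>0$ such that $h\ge\rho+2m_j$ on the $j$-th segment. Cut that segment into $N_j$ equal pieces, where $l_j^2/N_j\le2^{-j-1}m_j^2$.

Let $z_k=\gamma(t_k)$, $k\ge0$, be the resulting vertices. Put $e_k=d(z_k,z_{k+1})>0$ and $R_k=h(z_k)$. Put $\mu_k=m_j$ if $[z_k,z_{k+1}]$ is a piece of the $j$-th segment, and define

$$h_k=\rho+\sum_{i\ge k}e_i^2/\mu_i.$$

Then $h_k$ decreases strictly to $\rho$, and $h_k\le\rho+\mu_k$. In particular $R_k,R_{k+1}\ge h_k+\mu_k$.

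Let $W_k=\overline B(z_k,R_k-h_k)$. Its point nearest to $p$ is the point $v_k\in[p,z_k]$ with $h(v_k)=h_k$. With $s=h_k/R_k$, inequality (1) gives

$$\begin{aligned}d^2(v_k,z_{k+1})&\le(1-s)R_{k+1}^2+se_k^2-s(1-s)R_k^2\\&=(R_{k+1}-h_k)^2+s\big(e_k^2-(R_{k+1}-R_k)^2\big)\\&\le(R_{k+1}-h_k)^2+e_k^2.\end{aligned}$$

On the other hand,

$$(R_{k+1}-h_{k+1})^2=(R_{k+1}-h_k+e_k^2/\mu_k)^2\ge(R_{k+1}-h_k)^2+2e_k^2.$$

Thus $v_k$ is an interior point of $W_{k+1}$.

**Step 2.** We define the sets $\Omega_k$. Put $h_{-1}=\infty$. By (4) and Step 1, we can choose $\delta_k>0$ with

$$h_k+2\delta_k<h_{k-1},\qquad W_k\cap\{h\le h_k+2\delta_k\}\subset W_{k+1}.\tag{6}$$

For $k\ge1$ set

$$s_k=h_{k-1}+2\delta_{k-1},\qquad \Omega_k=W_k\cap\{h\le s_k\}.$$

Then $s_k\to\rho$. The set $\Omega_k$ is closed and convex, contains $v_k$, and has $v_{k-1}$ as an interior point. On it we have $h\ge h_k>\rho$. The radii of the balls $W_k$ tend to $0$, so (i) holds. Since $\gamma$ is a ray, $\Omega=\bigcup_{k\ge1}\Omega_k$ is closed.

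**Step 3.** We define $T$. Let $c:(\rho,\infty)\to X$ run along the geodesic from $v_{k+1}$ to $v_k$ at constant speed on $[h_k,h_k+\delta_k]$. Let it equal $v_k$ between $h_k+\delta_k$ and $h_{k-1}$. For each $s>\rho$, the restriction of $c$ to $[s,\infty)$ has a finite Lipschitz constant $\Lambda(s)$. Moreover,

$$h(c(s))<s,\qquad h(c(s))\le h_0.$$

Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)(1+3\varepsilon)\le L$, and put

$$\tau_k=\min\Big\{\frac{\varepsilon}{\Lambda(h_k)},\ \frac{\delta_k}{k\operatorname{diam}\Omega_k}\Big\},\qquad k\ge1.$$

For $0\le s\le h_0$ define

$$\theta(s)=\min\Big\{\frac{\varepsilon}{h_0}(s-\rho)_+,\ \inf_{k\ge1}\Big(\tau_k+\frac{\varepsilon}{h_0}(s-s_k)_+\Big)\Big\},$$

and put $\theta(s)=\theta(h_0)$ for $s>h_0$. The function $\theta$ takes values in $[0,1)$, is nondecreasing, and is $(\varepsilon/h_0)$-Lipschitz. Since $s_k\to\rho$, it vanishes exactly on $[0,\rho]$. It satisfies $\theta(s_k)\le\tau_k$, and hence $\theta(s)\Lambda(s)\le\varepsilon$ for all $s>\rho$.

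Put $Ux=x$ if $h(x)\le\rho$, and otherwise

$$Ux=\big(1-\theta(h(x))\big)x\oplus\theta(h(x))\,c(h(x)).$$

Let $s=h(x)\le s'=h(y)$ with $s'>\rho$. Changing first the target, then the weight, and then the base point, we get

$$d(Ux,Uy)\le\theta(s)\Lambda(s)(s'-s)+\big(\theta(s')-\theta(s)\big)\,d(x,c(s'))+d(x,y).$$

The first term is absent if $s\le\rho$. The second vanishes if $s\ge h_0$, and otherwise $d(x,c(s'))\le2h_0$. So $U$ is $(1+3\varepsilon)$-Lipschitz.

Let $Vx$ be the point of $[x,p]$ at distance $\varepsilon\,d(x,\Omega\cup\{p\})$ from $x$. Moving toward $p$ by a fixed distance, stopping at $p$, is a resolvent of $h$ and is therefore nonexpansive. It follows that $V$ is $(1+\varepsilon)$-Lipschitz.

The mapping $T=V\circ U$ is thus $L$-Lipschitz, and $Tp=p$. Put $\chi(s)=\theta(s)(s-h(c(s)))$ for $s>\rho$, and $\chi(s)=0$ otherwise. This function is continuous and positive on $(\rho,\infty)$. Convexity of $h$ gives

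$$d(x,Tx)\ge h(x)-h(Tx)\ge\chi(h(x))+\varepsilon\,d(Ux,\Omega\cup\{p\}).\tag{7}$$

If $Tx=x$, then $h(x)\le\rho$, so $x=Ux\in\Omega\cup\{p\}$, which forces $x=p$. By (7), $T$ is quasi-nonexpansive.

**Step 4.** We prove (ii). Let $x\in\Omega_k$. If $h(x)\le h_k+2\delta_k$, then (6) gives $x\in\Omega_{k+1}$ and $h(x)\ge h_k>h_{k+1}+2\delta_{k+1}$. So in all cases there is $l\in\{k,k+1\}$ with $x\in\Omega_l$ and $h(x)>h_l+2\delta_l$.

Consider the increasing convex sets

$$E_j=\Omega_l\cap\overline B(x,j\delta_l/l),\qquad0\le j\le l.$$

If $y\in E_j$, then $h_l+\delta_l<h(y)\le s_l$, so $c(h(y))\in[v_l,v_{l-1}]\subset\Omega_l$. Hence $Ty=Uy\in\Omega_l$ and

$$d(y,Ty)\le\tau_l\operatorname{diam}\Omega_l\le\delta_l/l.$$

Thus $T(E_j)\subset E_{j+1}$ for $j<l$, which proves (ii).

**Step 5.** We prove (iii). Let $\{w_n\}$ Δ-converge to $w$, with $d(w_n,Tw_n)\to0$. By (7), $\limsup h(w_n)\le\rho$. Therefore $d(w_n,Uw_n)\to0$, and (7) gives $d(w_n,\Omega\cup\{p\})\to0$.

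Along a subsequence, either $w_n\to p$ or $d(w_n,\Omega_{k_n})\to0$ for some indices $k_n$. In the second case $k_n\to\infty$, because $h\ge h_k>\rho$ on $\Omega_k$, and so $d(w_n,\gamma(t_{k_n}))\to0$. In both cases the subsequence Δ-converges to $p$. Hence $w=p$. □

**Remark 1.** Take $f=g=0$ and $T_1=T_2=T$. These data are admissible for all parameters satisfying (3), and $\Gamma=\{p\}$. One step of (2) applies $T$ four times. So for $m\ge4$, an orbit that starts in $\Omega^{(m)}=\bigcup_{k\ge m}\Omega_k$ never leaves this set. The same mapping traps the Picard, Mann and Ishikawa iterations, with any coefficients in $[0,1]$.

Our last lemma replaces compactness in the Knaster–Kuratowski–Mazurkiewicz argument. Let $q_0,q_1,\dots$ be points of a bounded Hadamard space $Y$. Let $\Sigma_m$ be the simplex of probability vectors supported in $\{0,\dots,m\}$. For $\mu\in\bigcup_m\Sigma_m$, let $\lambda(\mu)$ be the barycenter, that is, the minimizer of $\Phi_\mu=\sum_i\mu_id^2(\cdot,q_i)$.

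By (1), $\Phi_\mu(y)\ge\Phi_\mu(\lambda(\mu))+d^2(y,\lambda(\mu))$. Adding two such inequalities gives

$$2d^2(\lambda(\mu),\lambda(\nu))\le\|\mu-\nu\|_1(\operatorname{diam}Y)^2,$$

so $\lambda$ is continuous. We shall also use Jensen's inequality [18]: $\varphi(\lambda(\mu))\le\sum_i\mu_i\varphi(q_i)$ for every lower semicontinuous convex $\varphi:Y\to\mathbb R$.

**Lemma 5.** *Let $A_0,A_1,\dots\subset Y$ satisfy $\lambda(\mu)\in\bigcup_{\mu_i>0}A_i$ for every $\mu$. Then there is a continuous path $\gamma:[0,\infty)\to Y$ such that $d(\gamma(t),A_i)\to0$ as $t\to\infty$, for every $i$.*

*Proof.* Define

$$O_m=\Big\{y\in Y:\max_{i\le m}d(y,A_i)<2^{-m}\Big\},\qquad Z_m=\Big\{y\in\lambda(\Sigma_m):\max_{i\le m}d(y,A_i)\le2^{-m-1}\Big\}.$$

The sets $O_m$ are open and decreasing. Their path components are open, because balls are convex. Call a path component of $O_m$ *marked* if it meets $Z_m$. Since $Z_m$ is a compact subset of $O_m$, only finitely many components are marked.

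**Step 1.** We show that for each $M\ge1$ there are marked components $U_0\supset\dots\supset U_M$ of $O_0,\dots,O_M$. We use the path-following proof of Sperner's lemma, which goes back to Cohen [19].

Triangulate $\Sigma_M$ so finely that $\lambda$ maps each simplex to a set of diameter at most $2^{-M-1}$. Give each vertex $\mu$ a label $i$ with $\mu_i>0$ and $\lambda(\mu)\in A_i$. For $m\le M$, an *$m$-node* is an $m$-simplex of the triangulation that lies in $\Sigma_m$ and carries all the labels $0,\dots,m-1$. It is *complete* if it also carries the label $m$.

Join two $m$-nodes if they share a facet labelled $0,\dots,m-1$. For $m<M$, also join each complete $m$-node to the unique $(m+1)$-simplex in $\Sigma_{m+1}$ that contains it.

For $m\ge1$, an $m$-node has one facet labelled $0,\dots,m-1$ if it is complete, and two otherwise. If such a facet lies on the boundary of $\Sigma_m$, it lies in $\Sigma_{m-1}$ and is a complete $(m-1)$-node. So every node has degree two, except for $\Sigma_0$ and the complete $M$-nodes, which have degree one. The path of nodes that starts at $\Sigma_0$ therefore ends at a complete $M$-node.

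Let $\sigma_m$ be the last $m$-node on this path. It is complete, and all later nodes have larger dimension. Hence every node from $\sigma_m$ onward carries the labels $0,\dots,m$. The union of their images under $\lambda$ is a path-connected subset of $O_m$. Let $U_m$ be the component containing it. This component is marked, since $\lambda(\sigma_m)\subset Z_m$. All the $U_m$ contain $\lambda(\sigma_M)$, so they are nested.

**Step 2.** By König's lemma, there is an infinite chain $U_0\supset U_1\supset\cdots$ of marked components. Choose $a_m\in U_m$, and let $\gamma$ join $a_m$ to $a_{m+1}$ inside $U_m$ during the time interval $[m,m+1]$. □

## 3. Δ-Convergence Theorems

In this section we study whether demiclosedness can be omitted. The answer also involves the resolvent of a bifunction. For a closed convex set $C$, a function $F:C\times C\to\mathbb R$, a point $x$ and $r>0$, put

$$G(z,y)=F(z,y)+\frac1{2r}\big(d^2(y,x)-d^2(z,x)\big).$$

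Written in terms of distances, the resolvent set of [1] consists of the points $z\in C$ such that

$$G(z,y)\ge\frac1{2r}d^2(z,y)\quad\text{for all }y\in C.\tag{8}$$

**Theorem 1.** *For a Hadamard space $X$, the following are equivalent.*

(a) *$X$ has no bounded ray.*

(b) *For every proper Hadamard space $P$ and all admissible data on $X\times P$, the sequence (2) converges strongly to a point of $\Gamma$.*

(c) *$X\times\mathbb R$ has property* (D).

(d) *Problem (8) has a solution whenever $C\subset X$ is nonempty, bounded, closed and convex, $x\in C$, $r>0$, and $F$ is continuous, zero on the diagonal and convex in its second variable.*

(e) *Every continuous self-map of a nonempty bounded closed convex subset of $X$ has a fixed point.*

*If* (a) *fails, then for every $L>1$ there are an $L$-Lipschitz quasi-nonexpansive $T$ on $X\times\mathbb R$ and a nonempty open set of starting points with the following property. For $f=g=0$, $T_1=T_2=T$ and any parameters satisfying (3), no subsequence of $\{x_n\}$ Δ-converges to a point of $\Gamma$.*

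*Proof.* **Step 1.** We show (a) ⇒ (b) ⇒ (c). Since $P$ is proper, the first coordinate of a bounded ray in $X\times P$ is a bounded ray in $X$. So (b) follows from (a) by Lemma 2. Taking $P=\mathbb R$ gives (c).

**Step 2.** We prove the last assertion, which gives (c) ⇒ (a). Let $\gamma$ be a bounded ray and let $q\in X$. Choose $\rho>0$ with $\rho^2\ge4+\sup_td^2(\gamma(t),q)$. Put $p=(q,0)$ and

$$\tilde\gamma(t)=\Big(\gamma(t),\ \sqrt{\rho^2+e^{-t}-d^2(\gamma(t),q)}\Big).$$

This is a ray with $d^2(\tilde\gamma(t),p)=\rho^2+e^{-t}$, so Lemma 4 applies. Its second coordinate is at least $2$. Hence the second coordinate is at least $1$ on $\Omega^{(m)}$ for large $m$. By Remark 1 and Lemma 1 (ii), no orbit starting in this set has a subsequence that Δ-converges to $p$.

**Step 3.** We show (a) ⇒ (d). Suppose that for every $z\in C$ there is $y\in C$ with $G(z,y)<0$. Let $s(z)$ be the supremum of the radii $s\le1$ for which some $G(\cdot,y)$ is negative on the open ball of radius $s$ about $z$ in $C$. The function $s(\cdot)$ is positive and $1$-Lipschitz. For each $z$, choose a point $y(z)$ that works for the radius $s(z)/2$.

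Let $Q=\{q_0,q_1,\dots\}\subset C$ be a nonempty countable set closed under midpoints and under $z\mapsto y(z)$. Its closure $Y$ is a bounded Hadamard space. The sets

$$A_i=\{z\in Y:G(z,q_i)\ge0\}$$

are closed. For $z=\lambda(\mu)$, Jensen's inequality gives $0=G(z,z)\le\sum_i\mu_iG(z,q_i)$. So Lemma 5 applies.

By (a), the resulting path is not a ray. It therefore has a cluster point $z$ as $t\to\infty$, and $z\in\bigcap_iA_i$. Choose $q\in Q$ with $d(q,z)<s(z)/3$. Then $d(q,z)<s(q)/2$, so $G(z,y(q))<0$. Since $y(q)\in Q$, this is a contradiction.

Hence some $z\in C$ satisfies $G(z,\cdot)\ge0$ on $C$. By (1),

$$0\le G\big(z,(1-t)z\oplus ty\big)\le t\,G(z,y)-\frac{t(1-t)}{2r}d^2(z,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives (8).

**Step 4.** We show (d) ⇒ (e). Let $S:C\to C$ be continuous. Take $r=1$, any $x\in C$, and

$$F(z,y)=M\big(d(y,Sz)-d(z,Sz)\big),\qquad M>\operatorname{diam}C.$$

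A solution of (8) satisfies $0\le G(z,Sz)\le(\operatorname{diam}C-M)\,d(z,Sz)$. Thus $Sz=z$.

**Step 5.** The implication (e) ⇒ (a) is Klee's argument [13]. If (a) fails, Lemma 3 gives a closed embedding $\gamma$ of $[0,\infty)$ into a closed ball $C$. By Tietze's theorem, $\gamma^{-1}$ extends to a continuous $\tau:C\to[0,\infty)$. The map $x\mapsto\gamma(\tau(x)+1)$ has no fixed point. □

The next theorem applies to $X$ itself. It shows that demiclosedness can be omitted only in spaces where the convergence is always strong.

**Theorem 2.** *Let $X$ be a Hadamard space.*

(i) *If $X$ has* (D), *then it has no Δ-convergent ray, and (2) converges strongly for all admissible data.*

(ii) *If there are no ray $\gamma$ and point $p$ for which $d(\gamma(t),p)$ has a finite limit, then $X$ has* (D).

(iii) *If $X$ has a ray as in Lemma 4, then $X$ does not have* (D).

*Proof.* (i) Suppose that a ray $\gamma$ Δ-converges to $q$. After discarding an initial part, we have $d(\gamma(t),q)\ge4\sigma$ for some $\sigma>0$. Choose $p$ with $d(p,q)=\sigma$.

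On $[q,\gamma(t)]$ the function $d(\cdot,p)$ is convex, starts at $\sigma$ and ends at a value at least $3\sigma$. So it equals $(2+e^{-t}/2)\sigma$ at exactly one point $\gamma'(t)$. By uniqueness, $\gamma'$ is continuous. Since $d(\gamma'(t),q)\ge\sigma$, Lemma 1 shows that $\gamma'$ is a ray that Δ-converges to $q$. Apply Lemma 4 to $\gamma'$ with center $p$ and $\rho=2\sigma$.

Let $z$ be the midpoint of $[p,q]$. By (1),

$$d^2(x,p)-d^2(x,q)\ge\frac{\sigma^2}2+2\big(d^2(x,z)-d^2(x,q)\big).$$

By Lemma 1 and Lemma 4 (i), the right side is at least $\sigma^2/4$ on $\Omega^{(m)}$ for large $m$. So orbits in this set do not Δ-converge to $p$, which contradicts (D).

Now take any admissible data. By (D), the orbit Δ-converges. If it did not converge strongly, Lemmas 1 and 2 would make its polygonal path a Δ-convergent ray.

(ii) By Lemma 2, the distance to a point of $\Gamma$ converges along the polygonal path of any orbit. This path is therefore not a ray, and the orbit converges strongly to a point of $\Gamma$.

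(iii) The orbits in Remark 1 do not converge strongly to $p$. Now apply (i). □

**Example 1.** *There is a bounded CAT(0) square complex $X$ that has* (D), *although $X\times\mathbb R$ does not.*

Glue pages $P_k=[0,6]\times[0,1]$, $k\ge1$, along the spine $[0,6]\times\{0\}$. At either end of the spine, the short sides of $P_k$ and $P_{k+1}$ together form a segment of length $2$. Glue a $1\times2$ rectangle $Q_k$ to this segment along a long side. Do this at the end $0$ for odd $k$, and at the end $6$ for even $k$.

After subdivision into unit squares, every vertex link is a simple graph without triangles. The complex deformation retracts to the spine. Hence it is a Hadamard space [2, Chapter II.5].

Off the spine, the pieces $P_1,Q_1,P_2,Q_2,\dots$ form a locally finite chain in which only consecutive members meet. The outer long sides of the pages and the free sides of the rectangles form a bounded ray. By Theorem 1, $X\times\mathbb R$ does not have (D).

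Let $\pi$ map $X$ to the spine, by the first coordinate on each page and as a constant on each $Q_k$. It is $1$-Lipschitz and moves points by at most $\sqrt2$. Any ray $\gamma$ eventually avoids the spine and each finite union of pieces, since these sets are compact. By connectedness, it visits $Q_k$ for all large $k$. So $\pi\circ\gamma$ takes every value in $[0,6]$ at arbitrarily late times. For every $p\in X$ we obtain

$$\liminf_{t\to\infty}d(\gamma(t),p)\le2\sqrt2<3\le\limsup_{t\to\infty}d(\gamma(t),p).$$

By Theorem 2 (ii), $X$ has (D).

## 4. Strong Convergence Theorems

We now keep demiclosedness, and determine when the additional hypotheses of [1, Theorems 2 and 3] can be omitted.

**Theorem 3.** *A Hadamard space $X$ has* (S) *if and only if it has no Δ-convergent ray.*

*If it has such a ray, then for every $L>1$ there are a demiclosed $L$-Lipschitz quasi-nonexpansive $T$ with a unique fixed point, and a nonempty open set of starting points, with the following property. For $f=g=0$, $T_1=T_2=T$ and any parameters satisfying (3), the sequence $\{x_n\}$ has no strongly convergent subsequence.*

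*Proof.* Take admissible data with $T_1,T_2$ demiclosed. The orbit Δ-converges by [1, Theorem 1]. If it does not converge strongly, its polygonal path is a Δ-convergent ray, by Lemmas 1 and 2.

Conversely, let a ray $\gamma$ Δ-converge to $p$. We may assume that $d(\gamma(t),p)\ge2\rho>0$ for all $t$. Let $\gamma'(t)$ be the point of $[p,\gamma(t)]$ at distance $(1+e^{-t})\rho$ from $p$. By Lemma 1, $\gamma'$ is a ray that Δ-converges to $p$.

Lemma 4 gives a demiclosed mapping $T$. By Remark 1, orbits starting in $\Omega^{(4)}$ stay at distance greater than $\rho$ from $\Gamma=\{p\}$. By Lemma 2, they have no cluster point. □

**Corollary 1.**

(i) *A nonempty closed convex subset of a Hilbert space has* (S) *if and only if it is proper.*

(ii) *A product of two Hadamard spaces has* (S) *if and only if one factor is proper and the other has* (S).

(iii) *On the product of a complete $\mathbb R$-tree and a proper Hadamard space, (2) converges strongly for all admissible data.*

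*Proof.* A proper space has no bounded ray. A space that is not proper has a sequence $\{a_k\}$ that Δ-converges to a point $p$, with $d(a_k,p)\ge\sigma>0$.

(i) If the set is not proper, pass to a subsequence with $|\langle a_k-p,a_{k+1}-p\rangle|\le\sigma^2/2$. The polygonal path through the points $a_k$ converges weakly to $p$ and stays at distance at least $\sigma/2$ from it. So it is a Δ-convergent ray.

(ii) If one factor is proper, the product has a Δ-convergent ray exactly when the other factor does. If neither is proper, take sequences $\{a_k\}$ and $\{b_k\}$ as above in the two factors, with Δ-limits $p$ and $q$ and a common $\sigma$. Consider the polygonal path through

$$(a_1,q),\ (p,b_1),\ (a_2,q),\ (p,b_2),\ \dots$$

By Lemma 1 it Δ-converges to $(p,q)$. It stays at distance at least $\sigma/2$ from this point, so it is a ray.

(iii) In an $\mathbb R$-tree, an injective path is a reparametrized geodesic. If it is bounded and the tree is complete, it converges. By Lemma 3 (ii), the tree has no bounded ray, and Theorem 1 applies. □

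For cube complexes, the criterion of Theorem 3 becomes combinatorial.

**Theorem 4.** *A finite-dimensional CAT(0) cube complex has* (S) *if and only if no vertex link has an infinite simple path in its 1-skeleton.*

*Proof.* Let $p$ lie in the interior of a $k$-cube, and let $H$ be the 1-skeleton of the link of this cube. Let $O(H)$ be the set of nonnegative vectors, indexed by the vertices of $H$, whose support is a clique. Give it the length metric induced by the Euclidean norm.

Links are flag complexes, and a small closed ball about $p$ is isometric to the corresponding ball about the origin of the Hadamard space $\mathbb R^k\times O(H)$ [2, Chapters I.7 and II.5]. Let $\rho$ be its radius. In $O(H)$ we have $d(x,z)\ge\|x-z\|$, with equality if the union of the two supports is a clique.

We claim that a bounded sequence $\{w_n\}$ in $O(H)$ Δ-converges to $0$ if and only if each coordinate tends to $0$. If the coordinates tend to $0$, then for each $z$,

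$$d^2(w_n,z)\ge\|w_n\|^2+\|z\|^2-o(1).$$

If instead $w_n(e)\ge s>0$ infinitely often, then for these $n$,

$$d^2(w_n,s\mathbf 1_e)\le\|w_n\|^2-s^2.$$

Lemma 1 proves the claim.

Suppose that the link of a vertex $p$ contains an infinite simple path $e_0,e_1,\dots$. Define

$$\gamma(j+s)=\rho\cos\frac{\pi s}2\,\mathbf 1_{e_j}+\rho\sin\frac{\pi s}2\,\mathbf 1_{e_{j+1}},\qquad0\le s\le1.$$

By the claim and Lemma 1, this is a ray that Δ-converges to $p$.

Conversely, suppose that a ray Δ-converges to some point $p$. Decreasing $\rho$ if necessary and using Lemma 1, we may take the ray to lie on the sphere of radius $\rho$ about $p$. Write it as $(u(t),w(t))\in\mathbb R^k\times O(H)$. Then $u(t)\to0$, every coordinate of $w(t)$ tends to $0$, and $\|w(t)\|\to\rho$.

Let $N$ be the dimension of the complex. The open sets

$$I_e=\big\{t:w(t)(e)>\rho/(2\sqrt N)\big\}$$

are bounded and cover a closed half-line. Take a locally finite subdivision of this half-line into consecutive compact intervals, the $j$-th of which lies in some $I_{e_j}$. Then $e_j$ and $e_{j+1}$ are equal or adjacent, and each vertex occurs only finitely often. Erasing loops gives an infinite simple path in $H$. Finally, $H$ embeds in the link of any vertex of the cube. Theorem 3 completes the proof. □

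## 5. Conclusion and Remarks

For every Hadamard space we have

$$\text{proper}\ \Longrightarrow\ \text{no bounded ray}\ \Longrightarrow\ \text{(D)}\ \Longrightarrow\ \text{(S)}\iff\text{no Δ-convergent ray}.$$

None of the first three implications can be reversed. Counterexamples are, in order, a star with infinitely many unit edges, the space $X$ of Example 1, and the product $X\times\mathbb R$. The last of these has (S) by Corollary 1 (ii). The restriction $L>1$ in Theorem 1 is also necessary, since nonexpansive mappings are always demiclosed.

**Remark 2.** The paper [1] closes by asking whether its condition (A₄) can be improved. In our notation, (A₄) requires, for each $x$ and $r$, a compact set $D\subset C$ and a point $z\in D$ such that

$$G(w,z)<\frac1{2r}d^2(w,z)\quad\text{for all }w\in C\setminus D.$$

For $F(w,y)=(f+g)(y)-(f+g)(w)$ with $f+g$ proper and lower semicontinuous, this holds with $D=\{J_rx\}$.

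More generally, let $F$ be real-valued, zero on the diagonal, convex and lower semicontinuous in its second variable, and monotone, meaning that $F(w,y)+F(y,w)\le0$. Then (A₄) holds in every Hadamard space, by the usual Minty argument (compare Kimura and Kishi [20]).

Indeed, the sets $M_w=\{z\in C:G(w,z)\le0\}$ are closed and convex. They are bounded, because a lower semicontinuous convex function decreases at most linearly [3]. For finitely many points $q_i\in C$, Jensen's inequality and monotonicity give $\lambda(\mu)\in\bigcup_{\mu_i>0}M_{q_i}$. The classical Knaster–Kuratowski–Mazurkiewicz lemma, applied to the sets $\lambda^{-1}(M_{q_i})$, yields the finite intersection property. Bounded closed convex sets with this property have a common point $z$ [3], and $D=\{z\}$ satisfies (A₄). Without monotonicity, the existence of resolvents for continuous bifunctions on bounded sets is settled by Theorem 1 (d).

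Theorem 2 leaves a gap between rays along which the distance to a point converges and rays along which it converges from above.

**Question.** Is there a condition on rays that characterizes (D) in Hadamard spaces that do not split off a line?

## References

[1] Wan, L.L. (2020) Composite Minimization Problems in Hadamard Spaces. *Journal of Applied Mathematics and Physics*, **8**, 597-608.

[2] Bridson, M.R. and Haefliger, A. (1999) Metric Spaces of Non-Positive Curvature. Springer, Berlin.

[3] Bačák, M. (2014) Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin.

[4] Bačák, M. (2013) The Proximal Point Algorithm in Metric Spaces. *Israel Journal of Mathematics*, **194**, 689-701.

[5] Cholamjiak, P., Abdou, A.A. and Cho, Y.J. (2015) Proximal Point Algorithms Involving Fixed Points of Nonexpansive Mappings in CAT(0) Spaces. *Fixed Point Theory and Applications*, **2015**, Article No. 227.

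[6] Ishikawa, S. (1974) Fixed Points by a New Iteration Method. *Proceedings of the American Mathematical Society*, **44**, 147-150.

[7] Genel, A. and Lindenstrauss, J. (1975) An Example Concerning Fixed Points. *Israel Journal of Mathematics*, **22**, 81-86.

[8] Güler, O. (1991) On the Convergence of the Proximal Point Algorithm for Convex Minimization. *SIAM Journal on Control and Optimization*, **29**, 403-419.

[9] Hundal, H.S. (2004) An Alternating Projection That Does Not Converge in Norm. *Nonlinear Analysis*, **57**, 35-61.

[10] Bauschke, H.H., Chen, J. and Wang, X. (2012) A Projection Method for Approximating Fixed Points of Quasi Nonexpansive Mappings without the Usual Demiclosedness Condition. arXiv:1211.1639.

[11] Khatibzadeh, H. and Mohebbi, V. (2016) On the Iterations of a Sequence of Strongly Quasi-Nonexpansive Mappings with Applications. arXiv:1611.02979.

[12] Worapitpong, W., Chaipunya, P., Kumam, P. and Termkaew, S. (2025) A Product of Strongly Quasi-Nonexpansive Mappings in Hadamard Spaces. arXiv:2504.21402.

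[13] Klee, V.L. (1955) Some Topological Properties of Convex Sets. *Transactions of the American Mathematical Society*, **78**, 30-45.

[14] López-Acedo, G. and Piątek, B. (2015) Characterization of Compact Geodesic Spaces. *Journal of Mathematical Analysis and Applications*, **425**, 748-757.

[15] Kirk, W.A. (2004) Fixed Point Theorems in CAT(0) Spaces and ℝ-Trees. *Fixed Point Theory and Applications*, **2004**, 309-316.

[16] Okhezin, V.P. (1995) On the Fixed-Point Theory for Non-Compact Maps and Spaces. I. *Topological Methods in Nonlinear Analysis*, **5**, 83-100.

[17] Lim, T.C. (1976) Remarks on Some Fixed Point Theorems. *Proceedings of the American Mathematical Society*, **60**, 179-182.

[18] Sturm, K.-T. (2003) Probability Measures on Metric Spaces of Nonpositive Curvature. *Contemporary Mathematics*, **338**, 357-390.

[19] Cohen, D.I.A. (1967) On the Sperner Lemma. *Journal of Combinatorial Theory*, **2**, 585-587.

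[20] Kimura, Y. and Kishi, Y. (2018) Equilibrium Problems and Their Resolvents in Hadamard Spaces. *Journal of Nonlinear and Convex Analysis*, **19**, 1503-1513.
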